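\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MDL}{\mathit{MDL}}
\newcommand{\err}{\mathit{err}}
\newcommand{\eb}{e_{\mathrm{b}}}
\newcommand{\et}{e_{\mathrm{t}}}
\newcommand{\eh}{e_{\mathrm{h}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Unconditional polynomial PAC-learning gains\\ of Turing machines over circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How many samples can be saved by selecting the shortest polynomial-time program consistent with the data instead of the smallest Boolean circuit? Pinon, Jungers and Delvenne proved that the ratio of the two sample complexities can be nearly linear in the input-size $n$. They asked whether it can be superlinear, and derived a positive answer from unproven complexity assumptions.

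We answer the question with no assumption. For programs running in time $n^c$ and targets described by $n^d$ bits, with $c,d\geq2$, the ratio reaches $n^{\min(c,d)}$ up to logarithmic factors, for every fixed accuracy and confidence. The exponent is optimal when $d\geq c$. When $d<c$, improving it would give a circuit lower bound $n^{1+\Omega(1)}$ for a language in $\mathbf{P}$. In our construction the errors of both learners are close to the required threshold. If the circuit learner is allowed a sufficiently larger constant error, we prove that a ratio $n^{1+\Omega(1)}$ is equivalent to a lower bound for $\mathbf{P}$ against randomized circuits. Finally, the opposite ratio is also polynomially large, in spite of the invariance theorem.
\end{abstract}

\section{Introduction}
The minimum description length (MDL) principle turns any language for hypotheses into a learning algorithm. This work compares the numbers of samples needed by two such algorithms on the same learning problem. The first uses time-bounded Turing machines. The second uses Boolean circuits, which also model finite-precision neural networks.

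Two lines of research are relevant. The first provides our question, and the second provides some of our tools.

\paragraph{Turing machines against circuits}
Pinon, Jungers and Delvenne \cite{pinon} introduced the \emph{sample efficiency gain} $G^d_{\U^c\to\C}$. It is the largest ratio between the sample complexities of MDL with circuits and of MDL with time-$n^c$ programs, over the learning problems whose target has a program of $n^d$ bits. Using the parity function, they proved that for $c>1$ the gain is in $\Omega(n^{1-\gamma})$ for every $\gamma>0$. We know of no later improvement.

They left open whether the gain is superlinear, and tied this question to Computational Complexity in three ways. If the gain is not superlinear, then $\mathbf{P}\neq\mathbf{NP}$. If $\mathbf{E}$ requires circuits of exponential size, then the gain exceeds any given polynomial for suitable parameters. Lastly, they considered a smaller quantity $\tilde G$, in which the sample complexity of programs is replaced by its Occam upper bound. If $\tilde G$ is not in $O(n^{1+\gamma})$ for some $\gamma>0$, then some language in $\mathbf{P}$ has no circuits of size $O(n^{1+\tau})$, for some $\tau>0$. To our knowledge such a lower bound is still open. The recent superlinear bound for $\mathbf{P}$, derived from a theorem of OpenAI, has the form $n\log^\sigma n$; see \cite{weis} and the account in \cite{braulov}.

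\paragraph{Shortest descriptions of noisy data}
Manoj and Srebro \cite{manoj} analyzed the shortest program that interpolates noisy labels. They construct an interpolating program whose length barely exceeds the information in the labels, and then bound the error of any rule that returns so short a program. Harel et al.\ \cite{harel} carried this method over to minimal threshold networks. We use the same two steps. Those works bound the error of one learner, whereas we need to separate the errors of two learners over a whole range of sample sizes.

\paragraph{Objectives and formal choices}
We keep the definitions of \cite{pinon}. Our main result is that, for all fixed PAC-learning parameters and all $c,d\geq2$,
\[
G^d_{\U^c\to\C}\in\Omega\bigl(n^{\min(c,d)}/\log^4n\bigr)
\qquad\text{and}\qquad
G^d_{\U^c\to\C}\in O\bigl(n^c\log^2n\bigr).
\]
The gain is thus nearly quadratic already for quadratic-time programs, and it is $n^{c+o(1)}$ whenever $d\geq c$.

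We prove no new circuit lower bound. On our learning problems the shortest program meets the required accuracy long before it identifies the target, so the Occam bound that defines $\tilde G$ is far from tight. The only weakness of circuits that we use is that each variable they read costs a vertex.

\paragraph{Outline}
Sections 2 and 3 recall the model and the gains. Section 4 states the results and explains the construction. The proofs are in Appendix A, and the propositions that support them are in Appendix B.

\section{Background}
\subsection{The learning problem}
Let $\B=\{0,1\}$, and let $H^n$ be the set of functions from $\B^n$ to $\B$. A \emph{learning problem} is a pair $(f,\D)$, with $f\in H^n$ and $\D$ a probability measure on $\B^n$. An \emph{$m$-sample dataset} consists of $m$ independent points drawn from $\D$ and labelled by $f$. The \emph{error} of $\hat f\in H^n$ is $\err(\hat f)=\Pr_{x\sim\D}[\hat f(x)\neq f(x)]$.

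We write $\log$ for the logarithm in base two. Asymptotic notation refers to $n\to\infty$, and its constants may depend on the fixed parameters unless they are called absolute.

\subsection{Interpreters}
An \emph{interpreter} $\varphi$ maps a description $h\in\B^*$ and an input $x$ to $\varphi(h,x)\in\B\cup\{\bot\}$. A description is \emph{total} if it gives $\bot$ on no $x\in\B^n$. We denote by $\abs f_\varphi$ the length of a shortest description of $f$. We use three interpreters of \cite{pinon}, through the following properties.

\begin{itemize}
\item \textbf{Universal Turing machine $\U$.} A program is the prefix-free code of a two-input machine $\mathcal T$ followed by an arbitrary string $v$. Its output on $x$ is $\mathcal T(v,x)$.

\item \textbf{Polynomial-time universal Turing machine $\U^c$.} This is a fixed multi-tape machine that halts in $O(n^c)$ steps, and hence reads $O(n^c)$ bits of its program. It runs the simulation of Hennie and Stearns \cite{hennie} for $n^c$ steps. Thus each $\mathcal T$ has a constant $\kappa_{\mathcal T}>0$ such that, for large $n$, the output is $\mathcal T(v,x)$ whenever $\mathcal T$ halts in $t$ steps with $t\log t\leq\kappa_{\mathcal T}n^c$.

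\item \textbf{Boolean circuit interpreter $\C$.} Circuits have binary AND and OR gates and NOT gates. The \emph{size} counts all vertices, including the sources that carry input variables. A circuit of size $S$ has description-length
\[
2\lceil\log n\rceil+2+S\bigl(3+\max\{2\lceil\log S\rceil,\lceil\log n\rceil\}\bigr),
\]
which is strictly increasing in $S$.
\end{itemize}

We need three known facts about circuits.
\begin{enumerate}
\item[(C1)] There is a constant $b_0$ such that any $t\geq1$ distinct labelled points are consistent with a circuit of size at most $b_0t$ \cite{pinon}.
\item[(C2)] Every function of $q$ bits has a circuit of size $O(2^q/q)$ \cite{lupanov}.
\item[(C3)] A fixed multi-tape Turing machine running for $t$ steps, on inputs of given lengths $O(t)$, is simulated by a circuit of size $O(t\log t)$ \cite{pf}.
\end{enumerate}

\subsection{The MDL principle}
\begin{definition}
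The learning algorithm $\MDL^\varphi$ returns the function computed by a shortest total description consistent with the dataset.
\end{definition}
Ties are broken by a fixed rule, and our results hold for every such rule. Note that $\MDL^\C$ selects a consistent circuit of minimal size.

\begin{proposition}[Occam bound \cite{blumer}]\label{prop:occam}
The probability that some total description of length at most $L$ and of error larger than $\epsilon$ is consistent with an $m$-sample dataset is at most $2^{L+1}\exp(-\epsilon m)$. In particular, $\MDL^\varphi$ has error at most $\epsilon$ with probability at least $1-\delta$ whenever $m\geq(\abs f_\varphi+1+\ln(1/\delta))/\epsilon$.
\end{proposition}

\section{Sample efficiency gains}
Throughout, $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, and $c,d$ are positive integers.

\begin{definition}[\cite{pinon}]
Let $m^{\epsilon,\delta}_\varphi(f,\D)$ be the least $m\geq1$ such that, for every $m'\geq m$, the output of $\MDL^\varphi$ on an $m'$-sample dataset has error at most $\epsilon$ with probability at least $1-\delta$. The \emph{sample efficiency gain} of $\varphi$ over $\psi$ is
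\[
G^d_{\varphi\to\psi}(\epsilon,\delta,n)=\sup\left\{\frac{m^{\epsilon,\delta}_\psi(f,\D)}{m^{\epsilon,\delta}_\varphi(f,\D)}\;:\;f\in H^n,\ \abs f_\varphi\leq n^d,\ \D\text{ arbitrary}\right\}.
\]
\end{definition}

This definition holds the two learners to the same accuracy. To measure how much that matters, we add a variant which is more lenient with the second learner.

\begin{definition}
For $\epsilon\leq\epsilon'<1/2$, the \emph{gain with slack} $G^d_{\varphi\to\psi}(\epsilon,\epsilon',\delta,n)$ is the same supremum with numerator $m^{\epsilon',\delta}_\psi(f,\D)$.
\end{definition}

\section{Main results: the growth of the gains}
\subsection{Gains of polynomial-time Turing machines over circuits are superlinear}

\begin{restatable}{theorem}{thmmain}\label{thm:main}
For all $\epsilon\in(0,1/2)$, $\delta\in(0,1)$ and all integers $c,d\geq2$,
\[
G^d_{\U^c\to\C}(\epsilon,\delta,n)\in\Omega\left(\frac{\min\{n^d,\;n^c/\log^2n\}}{\log n\,\log\log n}\right).
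\]
More precisely, there is $K\in\Theta(\min\{n^d,n^c/\log^2n\})$ such that, for every large $n$, some learning problem $(f,\D)$ with $\abs f_{\U^c}\leq n^d$ satisfies:
\begin{enumerate}
\item $m^{\epsilon,\delta}_{\U^c}(f,\D)\in O(\log n\log\log n)$;
\item for every $m\leq K/2$, the output of $\MDL^\C$ on $m$ samples has error larger than $\epsilon$ with probability $1-O(n^{-c})$.
\end{enumerate}
\end{restatable}

The gains that \cite{pinon} derives from the hardness of $\mathbf{E}$ therefore hold unconditionally, and for every $\epsilon$ and $\delta$.

The measure $\D$ is a mixture of three parts. The \emph{ballast} has mass slightly below $2\epsilon$. Its labels depend on $K$ random bits, and every learner with at most $K/2$ samples errs on almost exactly half of it. This uses up nearly all of the permitted error. The \emph{tail} has mass of order $n/K$, and consists of uniform points labelled by their parity. A learner meets the threshold if it is accurate on the tail, and misses it if it errs on half of the tail. The remaining mass lies on $O(\log n)$ \emph{hints}, which are fixed random points, also labelled by their parity. Placing hard points on a region of small mass is a classical device \cite{ehkv}, and the hints act as a teaching set \cite{goldman}.

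Programs can store the ballast labels with only $O(\log n)$ spare bits. So few spare bits cannot fit the hints without approximating parity, and the shortest program is accurate on the tail as soon as it has seen the hints. For a circuit, memorizing the hints and the tail samples is cheaper than reading all the variables of the parity, until the tail has supplied $\Omega(n)$ samples. This takes $\Omega(K)$ samples in total. The comparison is valid although the circuit spends far more than $n$ vertices on the ballast, because that cost cancels exactly (Proposition~\ref{prop:sum}).

\begin{remark}
Theorem~\ref{thm:main} also holds for the neural network interpreter of \cite{pinon}, with any fixed set of operators able to express AND, OR and NOT. Its description-length is again strictly increasing in the number of vertices. Apart from this, the proof uses circuits only through (C1) and Proposition~\ref{prop:sum}. Both hold with other constants once each added gate is replaced by a fixed network.
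\end{remark}

\subsection{Limits on the gains}
The next theorem shows that the exponent in Theorem~\ref{thm:main} is optimal for $d\geq c$, and says what a larger exponent would imply for $d<c$. Its short proof adapts the simulation and the universal language used in \cite{pinon} to study $\tilde G$.

\begin{restatable}{theorem}{thmlimit}\label{thm:limit}
For all $\epsilon,\delta,c,d$, we have $G^d_{\U^c\to\C}(\epsilon,\delta,n)\in O(n^c\log^2n)$. Moreover, if $G^d_{\U^c\to\C}(\epsilon,\delta,n)\notin O(n^{d+\gamma})$ for some $\gamma>0$, then there are $\tau>0$ and a language in $\mathbf{P}$ with no circuits of size $O(n^{1+\tau})$.
\end{restatable}

\subsection{Are gains with slack superlinear?}
In the proof of Theorem~\ref{thm:main}, the error of the circuit is shown to exceed $\epsilon$ only by $\Omega(n/K)$. One may ask for a separation that survives a constant slack. When the slack is large enough, this is exactly a question of Circuit Complexity.

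We say that a language has \emph{randomized circuits} of size $S(n)$ if, for every $n$, some probability distribution over circuits of size at most $S(n)$ gives the right answer on each input of length $n$ with probability at least $2/3$.

\begin{restatable}{theorem}{thmslack}\label{thm:slack}
There is an absolute constant $A\geq1$ such that, whenever $A\epsilon\log(1/\epsilon)\leq\epsilon'<1/2$, and for all $\delta$ and $d$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $c$ and $\gamma>0$ such that $G^d_{\U^c\to\C}(\epsilon,\epsilon',\delta,n)\notin O(n^{1+\gamma})$.
\item[(ii)] There are $\tau>0$ and a language in $\mathbf{P}$ with no randomized circuits of size $O(n^{1+\tau})$.
\end{enumerate}
\end{restatable}

Unlike the result of \cite{pinon} on $\tilde G$, this statement concerns the true sample complexities of both learners, and it goes in both directions.

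\subsection{Gains of circuits over Turing machines are unbounded}
The invariance theorem gives $\abs f_\U\leq\abs f_\C+O(1)$. It is deduced in \cite{pinon} that $\tilde G^d_{\C\to\U}$ is bounded by a constant, as a step toward the same bound for $G^d_{\C\to\U}$. A variant of our construction shows that the latter bound is false.

\begin{restatable}{theorem}{thmreverse}\label{thm:reverse}
For all $\epsilon\in(0,1/2)$, $\delta\in(0,1)$ and $d\geq1$,
\[
G^d_{\C\to\U}(\epsilon,\delta,n)\in\Omega\left(\frac{n^{d/2}}{\log^3n\,\log\log n}\right).
\]
\end{restatable}

\section{Conclusion}
The sample efficiency gains of polynomial-time Turing machines over circuits are superlinear, with exponent exactly $c$ when $d\geq c\geq2$. The connection with circuit lower bounds found in \cite{pinon} reappears in two places: for exponents larger than $d$, and for gains with a large slack, where it is an equivalence. Theorems~\ref{thm:main} and~\ref{thm:reverse} also show that a comparison at equal accuracy detects differences between learners that the description-length of the target does not reveal.

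Two questions remain. We do not know what happens for a small constant slack, $\epsilon<\epsilon'<A\epsilon\log(1/\epsilon)$. We also do not know the exponent of $G^d_{\C\to\U}$, which lies between $d/2$ and $d$ by Theorem~\ref{thm:reverse} and Proposition~\ref{prop:occam}.

\begin{thebibliography}{99}
\bibitem{pinon} B.~Pinon, R.~Jungers and J.-C.~Delvenne. PAC-learning gains of Turing machines over circuits and neural networks. \emph{Physica D: Nonlinear Phenomena}, 2022. arXiv:2103.12686.
\bibitem{weis} D.~Weis. The list-distinctness theorem behind $\omega=9/4$ implies superlinear Boolean circuit lower bounds. Research note, November 2026.
\bibitem{braulov} G.~Braulov, N.~Chukhin, A.~S.~Kulikov, M.~Levitskii, G.~Levtsov, I.~Mihajlin and A.~V.~Smal. Explicit lower bounds on multiplicative complexity. arXiv:2612.22834, 2026.
\bibitem{manoj} N.~S.~Manoj and N.~Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.
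\bibitem{harel} I.~Harel, W.~M.~Hoza, G.~Vardi, I.~Evron, N.~Srebro and D.~Soudry. Provable tempered overfitting of minimal nets and typical nets. \emph{NeurIPS}, 2024. arXiv:2410.19092.
\bibitem{hennie} F.~C.~Hennie and R.~E.~Stearns. Two-tape simulation of multitape Turing machines. \emph{Journal of the ACM}, 13(4), 1966.
\bibitem{lupanov} O.~B.~Lupanov. A method of circuit synthesis. \emph{Izvestiya VUZ, Radiofizika}, 1, 1958.
\bibitem{pf} N.~Pippenger and M.~J.~Fischer. Relations among complexity measures. \emph{Journal of the ACM}, 26(2), 1979.
\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Occam's razor. \emph{Information Processing Letters}, 24(6), 1987.
\bibitem{ehkv} A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3), 1989.
\bibitem{goldman} S.~A.~Goldman and M.~J.~Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences}, 50(1), 1995.
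\bibitem{aghp} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures and Algorithms}, 3(3), 1992.
\bibitem{yao} A.~C.~Yao. Probabilistic computations: toward a unified measure of complexity. \emph{FOCS}, 1977.
\bibitem{dp} M.~Dietzfelbinger and R.~Pagh. Succinct data structures for retrieval and approximate membership. \emph{ICALP}, 2008.
\bibitem{pippenger} N.~Pippenger. Information theory and the complexity of Boolean functions. \emph{Mathematical Systems Theory}, 10, 1977.
\bibitem{bloomier} B.~Chazelle, J.~Kilian, R.~Rubinfeld and A.~Tal. The Bloomier filter: an efficient data structure for static support lookup tables. \emph{SODA}, 2004.
\end{thebibliography}

\newpage
\appendix
\section{Main proofs}
In both appendices, $n$ is sufficiently large in terms of the fixed parameters.

\paragraph{A family of functions}
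Let $N$ be a fixed positive integer power of $n$, specified in each proof. Put
\[
\ell=\lceil5\log N\rceil,\qquad \F=\F_{2^\ell},\qquad W=\F\times\F,\qquad p=n-1-2\ell.
\]
We identify $\F$ with $\B^\ell$ through a polynomial basis, and write inputs as $x=(s,w,z)\in\B\times W\times\B^p$. For $v=(v_0,\dots,v_{j-1})\in\F^j$ and $w=(a,b)$, define
\[
g_v(w)=\Bigl\langle b,\sum_{i<j}v_ia^i\Bigr\rangle,
\qquad
f_v(s,w,z)=\begin{cases}g_v(w)&\text{if }s=0,\\ \oplus(z)&\text{if }s=1,\end{cases}
\]
where $\langle\cdot,\cdot\rangle$ is the inner product modulo $2$ and $\oplus(z)$ is the parity of $z$. The functions $g_v$ come from the powering construction of small-bias spaces \cite{aghp}.

The map $v\mapsto g_v$ is $\F_2$-linear, and appending zero coefficients to $v$ does not change $g_v$. For $v\neq0$ and $j\leq N$, averaging first over $b$ gives
\begin{equation}\label{eq:bias}
0\leq\E_{w\in W}(-1)^{g_v(w)}=\Pr_a\Bigl[\sum_{i<j}v_ia^i=0\Bigr]\leq N2^{-\ell}\leq N^{-4}.
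\end{equation}
Given points $w_1,\dots,w_B$, the \emph{evaluation map on $\F^j$} is $v\mapsto(g_v(w_1),\dots,g_v(w_B))\in\B^B$.

\thmmain*
\begin{proof}
We draw the learning problem at random, bound the probabilities of three bad events, and then fix the problem.

\medskip\noindent\emph{1. Parameters.}
Take $N=n^c$. Let $K=k\ell$ be the largest multiple of $\ell$ that is at most $\kappa\min\{n^d,n^c/\log^2n\}$, for a constant $\kappa\in(0,1/2]$. For $j\leq k$, the machine of Proposition~\ref{prop:program} runs in $t=O(n+K\ell)$ steps, so $t\log t=O(n\log n+\kappa n^c)$. Since $c\geq2$, we can fix $\kappa$ so small that $\U^c$ completes the simulation. Hence
\begin{equation}\label{eq:length}
\abs{f_v}_{\U^c}\leq j\ell+3\ell\leq n^d\qquad\text{for all }1\leq j\leq k\text{ and }v\in\F^j.
\end{equation}
Note that $K=\Omega(n^2/\log^2n)$ and $K=o(N)$. With $b_0$ from (C1), put
\[
\mu=\frac{n}{4b_0K},\qquad\eta=\frac\mu{16},\qquad\alpha=2\epsilon-\frac\mu2,\qquad\theta=1-\alpha-\mu.
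\]
Then $\mu\to0$ and $\eta\geq1/N$, while $\alpha$ and $\theta$ tend to positive constants. Let $T$ be the least integer such that
\begin{equation}\label{eq:T}
2^{5\ell+1}(15/16)^T\leq N^{-2}.
\end{equation}
Thus $T=\Theta(\log n)$.

\medskip\noindent\emph{2. The learning problem.}
Draw $u\in\F^k$ and $Z=(z^1,\dots,z^T)\in(\B^p)^T$ uniformly and independently. The target is $f_u$. A point of $\D$ has one of three types:
\begin{itemize}
\item \emph{ballast}, with probability $\alpha$: the point $(0,w,0)$, with $w$ uniform in $W$;
\item \emph{tail}, with probability $\mu$: the point $(1,0,z)$, with $z$ uniform in $\B^p$;
\item \emph{hint}, with probability $\theta$: the point $(1,0,z^i)$, with $i$ uniform in $\{1,\dots,T\}$.
\end{itemize}
If $\eb,\et,\eh$ denote the errors of a hypothesis conditional on each type, then
\begin{equation}\label{eq:error}
\err=\alpha\eb+\mu\et+\theta\eh.
\end{equation}
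For a fixed hypothesis, $\et$ does not depend on $(u,Z)$.

The \emph{design} of a dataset is the list of the types of its samples, with the corresponding values of $w$, $z$ or $i$. It is independent of $(u,Z)$. In Steps 3 to 6 we fix a sample size $m\leq N$, and probabilities are over $u$, $Z$ and the design.

\medskip\noindent\emph{3. The selected program is short.}
Let $w_1,\dots,w_B$ be the ballast values in the design, and let $\rho\leq B$ be the $\F_2$-rank of their evaluation map on $\F^k$. Call the design \emph{regular} if every vector in the image of this map is the evaluation of some $v\in\F^j$ with $j\leq k$ and $j\ell\leq\rho+2\ell$.

Conditionally on the types, the design is regular with probability at least $1-2N^{-3}$. Indeed, if $B\leq K-\ell$, apply Proposition~\ref{prop:rank} with $j=\lceil B/\ell\rceil+1\leq k$. When the evaluation map on $\F^j$ is onto, we have $\rho=B$ and $j\ell\leq\rho+2\ell$. If $B>K-\ell$, apply the proposition to the first $K-\ell$ points with $j=k$. It gives $\rho\geq K-\ell$, and then $j=k$ meets the definition.

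For a regular design and any $(u,Z)$, one of these functions $f_v$ agrees with $f_u$ on the ballast samples. It also agrees with $f_u$ wherever $s=1$. By \eqref{eq:length},
\begin{equation}\label{eq:short}
\text{on a regular design, $\MDL^{\U^c}$ selects a program of length at most }\rho+5\ell.
\end{equation}

\medskip\noindent\emph{4. The selected program is accurate on the tail.}
Let $E_1(m)$ be the event that all $T$ hint indices occur in the design and that the selected program has $\et>1/16$.

Fix a regular design containing all the indices, and a total program with $\et>1/16$. The vector of ballast labels is uniform on a set of size $2^\rho$, so the program matches it with probability at most $2^{-\rho}$ over $u$. Independently, the program is right on all the hints with probability at most $(15/16)^T$ over $Z$. There are fewer than $2^{\rho+5\ell+1}$ programs of the lengths allowed by \eqref{eq:short}. A union bound and \eqref{eq:T} give
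\[
\Pr[E_1(m)]\leq2N^{-3}+N^{-2}.
\]

\medskip\noindent\emph{5. The selected program errs on at most about half of the ballast.}
Let $E_2(m)$ be the event that the selected program has $\eb>1/2+\eta$. Condition on the types, which fixes $B$.

Suppose that $B\leq K/2$. Condition also on $Z$ and on the rest of the design. The selected program then depends on $u$ only through the ballast labels. By Proposition~\ref{prop:predict}, applied to its restriction to the points $(0,w,0)$, the event has probability at most
\begin{equation}\label{eq:half}
\frac{2^{-K/2}+N^{-4}}{4\eta^2}\leq N^{-2}.
\end{equation}

Suppose now that $B>K/2$. Fix $u$ and leave $w_1,\dots,w_B$ random. A total program with $\eb>1/2+\eta$ is right on these points with probability at most $(1/2-\eta)^B$. The probability that this happens for some such program of length at most $B+5\ell$ is at most
\[
2^{5\ell+1}(1-2\eta)^B\leq2^{5\ell+1}\exp(-\eta K)=\exp(-\Omega(n)),
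\]
because $\eta K=n/(64b_0)$. By \eqref{eq:short}, the selected program is longer than $B+5\ell$ with probability at most $2N^{-3}$. In both cases, $\Pr[E_2(m)]=O(N^{-2})$.

\medskip\noindent\emph{6. The selected circuit errs on half of the tail.}
For $m\leq K/2$, let $E_3(m)$ be the event that the circuit selected by $\MDL^\C$ has $\eb<1/2-\eta$ or $\et\neq1/2$. The first possibility has probability at most $N^{-2}$, exactly as in \eqref{eq:half}.

The number of tail samples is binomial, with mean at most $n/(8b_0)$. By the Chernoff bound, it is at most $n/(4b_0)$ except with probability $\exp(-\Omega(n))$. In that case the dataset has at most $n/(4b_0)+T$ distinct points with $s=1$. By (C1), they are consistent with a circuit of size at most $n/4+b_0T$. By Proposition~\ref{prop:sum}, the selected circuit then reads at most $n/4+b_0T+10<p$ variables of $z$. Flipping an unread variable changes the parity and leaves the output unchanged, so $\et=1/2$. Hence $\Pr[E_3(m)]=O(N^{-2})$.

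\medskip\noindent\emph{7. Fixing the problem.}
These bounds are uniform in $m$. By averaging, we can fix $(u,Z)$ such that, with probabilities now over the dataset only,
\[
\sum_{m\leq N}\bigl(\Pr[E_1(m)]+\Pr[E_2(m)]\bigr)+\sum_{m\leq K/2}\Pr[E_3(m)]=O(1/N).
\]
Put $m_0=\lceil(T/\theta)\ln(2T/\delta)\rceil=O(\log n\log\log n)$. For $m\geq m_0$, some hint index is missing with probability at most $T\exp(-\theta m/T)\leq\delta/2$. When none is missing, consistency gives $\eh=0$. So for $m_0\leq m\leq N$, with probability at least $1-\delta/2-O(1/N)\geq1-\delta$, the selected program satisfies
\[
\err\leq\alpha\Bigl(\frac12+\eta\Bigr)+\frac\mu{16}\leq\epsilon-\frac\mu4+\frac\mu{16}+\frac\mu{16}<\epsilon.
\]
The sample sizes $m>N$ are covered by Proposition~\ref{prop:occam}, since $\abs{f_u}_{\U^c}\leq K+3\ell=o(N)$. Therefore $m^{\epsilon,\delta}_{\U^c}(f_u,\D)\leq m_0$.

For each $m\leq K/2$, with probability $1-O(1/N)$, the selected circuit satisfies
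\[
\err\geq\alpha\Bigl(\frac12-\eta\Bigr)+\frac\mu2\geq\epsilon+\frac{3\mu}{16}.
\]
This probability exceeds $\delta$, so $m^{\epsilon,\delta}_\C(f_u,\D)>K/2$. The gain is at least $K/(2m_0)$.
\end{proof}

\thmlimit*
\begin{proof}
The denominator of the gain is at least $1$, and its numerator is $O(\abs f_\C)$ by Proposition~\ref{prop:occam}. It suffices to bound $\abs f_\C$.

A shortest program of $f$ for $\U^c$ has length $O(n^c)$. Apply (C3) to the fixed machine $\U^c$, and then hardwire this program into the circuit. The result has size $O(n^c\log n)$, so $\abs f_\C=O(n^c\log^2n)$.

For the second statement, consider the language
\begin{equation}\label{eq:L}
L_c=\{0^{\abs x}1xh\;:\;\U^c(h,x)=1\}\in\mathbf{P},
\end{equation}
and let $\tau=\gamma/(2d)$. Suppose that $L_c$ has circuits of size $O(n^{1+\tau})$. Hardwiring all the input except $x$ shows that every $f$ with $\abs f_{\U^c}\leq n^d$ has a circuit of size $O(n^{d+\gamma/2})$. The gain is then in $O(n^{d+\gamma/2}\log n)$, contrary to the hypothesis.
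\end{proof}

\thmslack*
\begin{proof}
Let $A$ be the constant of Proposition~\ref{prop:tempered}. We prove that the negations of (i) and (ii) are equivalent.

\medskip\noindent\emph{Suppose that (i) fails.}
Take $L\in\mathbf{P}$ and $\tau>0$, and let $f$ be the indicator of $L$ on $\B^n$. For a suitable $c$ we have $\abs f_{\U^c}=O(1)$, and so $m^{\epsilon,\delta}_{\U^c}(f,\D)=O(1)$ uniformly in $\D$. It follows that $m^{\epsilon',\delta}_\C(f,\D)\leq M$ for all $\D$, with an integer $M=O(n^{1+\tau})$.

On $M$ samples, the selected circuit has size at most $b_0M$ by (C1), and it has error at most $\epsilon'$ with positive probability. Thus every $\D$ admits a circuit with this size and error. By the minimax theorem, used as in \cite{yao}, some distribution over circuits of size at most $b_0M$ errs on each input with probability at most $\epsilon'<1/2$. The majority of a constant number of independent copies errs with probability at most $1/3$. Hence (ii) fails.

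\medskip\noindent\emph{Suppose that (ii) fails.}
Take any $c$ and $\gamma>0$, and let $\tau=\gamma/(2c)$. Consider a problem with $\abs f_{\U^c}\leq n^d$, and put $m=m^{\epsilon,\delta}_{\U^c}(f,\D)$. The constants below do not depend on the problem.

The proof of Theorem~\ref{thm:limit} gives $m^{\epsilon',\delta}_\C(f,\D)=O(n^c\log^2n)$. If $m\geq n^{c-1}/\log^2n$, the ratio is therefore $O(n\log^4n)$.

Assume now that $m<n^{c-1}/\log^2n$. Every $m$-sample dataset is consistent with the program that lists the samples and compares its input with each of them. This program has length $O(mn)$ and runs in $O(mn)$ steps. Since $mn\log(mn)=o(n^c)$, the interpreter $\U^c$ completes its simulation. The selected program therefore always has length $O(mn)$. It has error at most $\epsilon$ with positive probability, so some total program $h$ has both properties.

The language $L_c$ of \eqref{eq:L} has randomized circuits of size $O(n^{1+\tau})$. Reduce their error to $\epsilon$ by a majority of constantly many copies, and hardwire $h$. Averaging over $x\sim\D$ gives a circuit of size $O((mn)^{1+\tau})$ that differs from $\U^c(h,\cdot)$ on a set of mass at most $\epsilon$. Its error is at most $2\epsilon$. By Proposition~\ref{prop:tempered} and $mn\leq n^c$,
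\[
\frac{m^{\epsilon',\delta}_\C(f,\D)}{m}=O\bigl(n(mn)^\tau\log^4n\bigr)=O\bigl(n^{1+\gamma/2}\log^4n\bigr).
\]
Hence (i) fails.
\end{proof}

\thmreverse*
\begin{proof}
The hints will now have two explanations: the parity of a few variables, which is cheap for circuits, and the parity of all of $z$, which is cheap for programs.

\medskip\noindent\emph{1. The target.}
Take $N=n^d$. Let $R$ be the largest power of two that is at most $\kappa n^d$, for a small constant $\kappa>0$. The first $\log R$ bits of $w$ divide $W$ into $R$ cells of equal size. Draw, uniformly and independently, a point $w^i$ and a bit $y_i$ for each cell $i$, with $w^i$ in that cell, and a set $I\subseteq\{1,\dots,p\}$ of size $\nu=26d$. Let $\chi_I(z)$ be the parity of the variables in $I$, and define
\[
f(0,w,z)=y_i\quad\text{for $w$ in cell }i,\qquad f(1,w,z)=\chi_I(z).
\]
By (C2), $f$ has a circuit of size $O(R/\log R)$. Thus $\abs f_\C=O(R)$, which is at most $n^d$ for $\kappa$ small enough.

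\medskip\noindent\emph{2. The hints.}
Let $J\geq\nu$ be a constant such that $\chi_I$ has a circuit of size $J-10$. Call a function of $z$ a \emph{junta} if it depends on at most $J$ variables. There are at most $p^J2^{2^J}$ juntas.

Under the uniform distribution on the hyperplane $\{z:\chi_I(z)=\oplus(z)\}$, any $2J$ coordinates are uniform and independent, because $p-\nu>2J$. So a junta other than $\chi_I$ differs from $\chi_I$ with probability at least $2^{-2J}$. By a union bound, there are $T=\Theta(\log n)$ points $z^1,\dots,z^T$ of the hyperplane such that $\chi_I$ is the only junta agreeing with $\chi_I$ on all of them. Fix such a list for each $I$, with the same $T$.

\medskip\noindent\emph{3. The measure.}
Put
\[
\mu=\frac{\log n}{\sqrt R},\qquad\eta=\frac\mu{32},\qquad\alpha=2\epsilon-\frac\mu4,\qquad\theta=1-\alpha-\mu.
\]
Define $\D$ as in the proof of Theorem~\ref{thm:main}, except that a ballast point is $(0,w^i,0)$ for a uniform cell $i$. Equation \eqref{eq:error} still holds.

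Consider either learner on $m$ samples, and condition on everything except the bits $y_i$ of the unsampled cells. The learner is right on the sampled ballast points. On each of the others it errs independently with probability $1/2$. By Hoeffding's inequality,
\begin{equation}\label{eq:table}
\frac12-\eta-\frac m{2R}\leq\eb\leq\frac12+\eta,
\end{equation}
except with probability $2\exp(-2\eta^2R)=n^{-\omega(1)}$.

\medskip\noindent\emph{4. The selected circuit.}
By Proposition~\ref{prop:sum}, the restriction of the selected circuit to the points $(1,0,z)$ is a junta. If all hint indices have been drawn, this junta is $\chi_I$, so $\et=\eh=0$. If \eqref{eq:table} also holds, then
\[
\err\leq\alpha\Bigl(\frac12+\eta\Bigr)\leq\epsilon-\frac\mu8+\frac\mu{32}<\epsilon.
\]

\medskip\noindent\emph{5. The selected program.}
Take $M=\lfloor\sqrt R/\log^2n\rfloor$ samples, and let $B$ be the number of ballast samples. Since $\mu M\to0$ and $M^2/R\to0$, with probability $1-o(1)$ there is no tail sample and no cell is drawn twice.

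Given this and the types, the ballast values are distributed as $B$ independent uniform points of $W$ conditioned to lie in distinct cells. That condition has probability $1-o(1)$. By Proposition~\ref{prop:rank}, the evaluation map on $\F^j$, with $j=\lceil B/\ell\rceil+1$, is therefore onto with probability $1-o(1)$.

These events depend only on the types, the drawn indices and the points $w^i$. Fix these so that the events hold; the bits $y_i$ and the set $I$ remain uniform and independent. Since $\chi_I=\oplus$ on the hints, some $f_v$ with $v\in\F^j$ is consistent with the dataset. By Proposition~\ref{prop:program}, the selected program has length at most $B+5\ell$.

A fixed total program matches the ballast labels with probability $2^{-B}$. It has $\et<1/4$ for at most one set $I$, because two distinct functions $\chi_I$ differ on half of $\B^p$. The selected program thus has $\et<1/4$ with probability at most
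\[
2^{B+5\ell+1}\,2^{-B}\binom p\nu^{-1}=O\bigl(n^{25d}/n^{26d}\bigr)=o(1).
\]
Since $M/(2R)\leq\eta$, we conclude from \eqref{eq:table} that, with probability $1-o(1)$,
\begin{equation}\label{eq:fail}
\err\geq\alpha\Bigl(\frac12-2\eta\Bigr)+\frac\mu4\geq\epsilon+\frac\mu{16}.
\end{equation}

\medskip\noindent\emph{6. Fixing the problem.}
Add the probability that \eqref{eq:fail} fails to the probabilities that \eqref{eq:table} fails for the circuit learner, over all $m\leq n^{d+1}$. The sum is $o(1)$, so we can fix a problem for which it is $o(1)$. For this problem, $m^{\epsilon,\delta}_\U(f,\D)>M$.

Let $m_0=\lceil(T/\theta)\ln(2T/\delta)\rceil$. For $m_0\leq m\leq n^{d+1}$, Step 4 applies with probability at least $1-\delta/2-o(1)$. Larger $m$ are covered by Proposition~\ref{prop:occam}. Hence $m^{\epsilon,\delta}_\C(f,\D)\leq m_0=O(\log n\log\log n)$, and the gain is at least $M/m_0$.
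\end{proof}

\section{Technical Propositions}
\subsection{Storing and predicting the ballast labels}
\begin{proposition}\label{prop:program}
There is a fixed Turing machine with one working tape such that, for every $j\geq1$ and $v\in\F^j$, the function $f_v$ has a program of length at most $j\ell+3\ell$ that uses this machine and halts in $O(n+j\ell^2)$ steps.
\end{proposition}
\begin{proof}
After the code of the machine, the program contains $1^\ell0$, the $\ell$ non-leading coefficients of the irreducible polynomial defining $\F$, and $v_{j-1},\dots,v_0$. Its length is $j\ell+2\ell+O(1)$.

If $s=1$, the machine uses the unary prefix to skip $w$, and computes $\oplus(z)$ in one scan. If $s=0$, it keeps the irreducible polynomial, $a$, $b$ and a constant number of $\ell$-bit registers on parallel tracks of $O(\ell)$ cells. It applies Horner's rule while reading the coefficients, up to the end of the program. A multiplication in $\F$ consists of $\ell$ rounds of shifts and additions, each taking $O(\ell)$ steps. The final inner product takes $O(\ell)$ steps.
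\end{proof}

Storing labels as a solution of a random linear system is the principle of retrieval data structures, see \cite{dp}. We need the following version.

\begin{proposition}\label{prop:rank}
Let $B,j\leq N$ satisfy $j\ell\geq B+\ell$. For independent uniform points $w_1,\dots,w_B\in W$, the evaluation map on $\F^j$ is onto with probability at least $1-2N^{-3}$.
\end{proposition}
\begin{proof}
Fix $w_1,\dots,w_i$, and let $V\subseteq\F^j$ be the kernel of their evaluation map, so that $\abs V\geq2^{j\ell-i}$. The linear form $v\mapsto g_v(w_{i+1})$ lies in the span of the first $i$ forms exactly when it vanishes on $V$. The indicator of this event is $\E_{v\in V}(-1)^{g_v(w_{i+1})}$. By \eqref{eq:bias}, its expectation over $w_{i+1}$ is at most $2^{i-j\ell}+N^{-4}$. The sum over $0\leq i<B$ is at most $2^{-\ell}+N^{-3}\leq2N^{-3}$.
\end{proof}

\begin{proposition}\label{prop:predict}
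Let $k\leq N$ and $K=k\ell$, and let $u$ be uniform in $\F^k$. Fix $B\leq K/2$ points of $W$, and let $h:W\to\B$ be determined by the values of $g_u$ at these points. Then, for every $\eta>0$,
\[
\Pr_u\Bigl[\,\bigl|\Pr_w[h(w)\neq g_u(w)]-\tfrac12\bigr|>\eta\Bigr]\leq\frac{2^{-K/2}+N^{-4}}{4\eta^2}.
\]
\end{proposition}
\begin{proof}
Condition on the $B$ values. Then $h$ is fixed, and $u$ is uniform on an affine subspace $V$ with $\abs V\geq2^{K/2}$. Put
\[
\lambda_u=\E_w(-1)^{h(w)+g_u(w)}=1-2\Pr_w[h(w)\neq g_u(w)],\qquad\Lambda=\sum_{u\in V}\lambda_u^2.
\]
By the Cauchy--Schwarz inequality, linearity and \eqref{eq:bias},
\begin{align*}
\Lambda^2&=\Bigl(\E_w\Bigl[(-1)^{h(w)}\sum_{u\in V}\lambda_u(-1)^{g_u(w)}\Bigr]\Bigr)^2
\leq\E_w\Bigl[\Bigl(\sum_{u\in V}\lambda_u(-1)^{g_u(w)}\Bigr)^2\Bigr]\\
&\leq\Lambda+N^{-4}\Bigl(\sum_{u\in V}\abs{\lambda_u}\Bigr)^2\leq\bigl(1+N^{-4}\abs V\bigr)\Lambda.
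\end{align*}
So the mean of $\lambda_u^2$ on $V$ is at most $2^{-K/2}+N^{-4}$. Apply Markov's inequality to the event $\lambda_u^2>4\eta^2$.
\end{proof}

\subsection{The variables read by a minimal circuit}
A circuit \emph{reads} a variable if one of its sources carries that variable.

\begin{proposition}\label{prop:sum}
Consider a dataset of points $(s,w,z)$ in which $s=0$ implies $z=0$. Suppose that its points with $s=1$ are consistent with a circuit of size $t$. Then every circuit of minimal size consistent with the whole dataset reads at most $t+10$ variables of $z$.
\end{proposition}
\begin{proof}
Let $C_1$ be the circuit of size $t$. Let $C_0$ be a smallest circuit consistent with the points with $s=0$, and let $C$ be a smallest circuit consistent with all the points. The circuit $(\neg s\wedge C_0)\vee(\neg\neg s\wedge C_1)$ is consistent with the dataset, so
\[
\abs C\leq\abs{C_0}+t+6.
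\]

Suppose that $C$ reads $q\geq2$ variables of $z$, and delete the sources that carry them. Add four vertices: $s$, $\neg s$ and two copies of $\neg\neg s$. Replace each missing first argument of a gate by the first copy, and each missing second argument by the second copy. Then remove the vertices that do not lead to the output. The new circuit agrees with $C$ whenever $s=0$ and $z=0$. By the minimality of $C_0$,
\[
\abs{C_0}\leq\abs C-q+4.
\]
The two inequalities give $q\leq t+10$.
\end{proof}

\subsection{Learning with circuits when a small circuit is approximately correct}
The first proposition is an entropy bound for partial functions, of the kind studied in \cite{pippenger} and, for threshold networks, in \cite{harel}. We include a proof, by a cascade of Bloom filters as in \cite{bloomier}, because we need a nearly linear dependence on $n$.

\begin{proposition}\label{prop:sparse}
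Let $t\geq2$ be a power of two and let $j\geq0$ be an integer. For disjoint sets $X,Y\subseteq\B^n$ with $\abs X\leq t$ and $\abs Y\leq2^jt$, there is a circuit equal to $1$ on $X$ and to $0$ on $Y$, of size
\[
O\bigl((j+1)t/\log t+n(j+\log t)\log t\bigr),
\]
with an absolute constant.
\end{proposition}
\begin{proof}
For powers of two $t$ and $t'$, let $\sigma(t,t')$ be the worst-case size needed when $\abs X\leq t$ and $\abs Y\leq t'$. We have $\sigma(1,1)=O(1)$ and, by negation, $\sigma(t,t')\leq\sigma(t',t)+1$.

Let $\pi$ be a uniformly random linear map from $\B^n$ to $\B^q$, with $q=\log(2t)$. Each $y\in Y$ satisfies $\pi(y)\in\pi(X)$ with probability at most $1/2$. So for some $\pi$, the test $\pi(x)\in\pi(X)$ accepts all of $X$ and at most half of $Y$. By (C2), this test and one more AND gate cost $F(t)=O(t/q+nq)$ vertices. Hence, for $t'\geq2$,
\[
\sigma(t,t')\leq\sigma(t,t'/2)+F(t).
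\]
It follows that $\sigma(t,2^jt)\leq\sigma(t,t)+jF(t)$, and that
\[
\sigma(t,t)\leq\sigma(t/2,t/2)+F(t)+F(t/2)+1.
\]
Summing the last inequality over the powers of two gives $\sigma(t,t)=O(t/\log t+n\log^2t)$.
\end{proof}

The second proposition follows the tempered overfitting argument of \cite{manoj,harel}.

\begin{proposition}\label{prop:tempered}
There is an absolute constant $A\geq1$ with the following property. Let $A\epsilon\log(1/\epsilon)\leq\epsilon'<1/2$, and let $n$ be large in terms of $\epsilon,\epsilon',\delta$. If $S\geq n$ and some circuit of size at most $S$ has error at most $2\epsilon$ on $(f,\D)$, then $m^{\epsilon',\delta}_\C(f,\D)\leq\lceil S\log^4S\rceil$.
\end{proposition}
\begin{proof}
Take $M\geq S\log^4S$ samples. By Hoeffding's inequality, the given circuit errs on at most $3\epsilon M$ of them, except with probability $\exp(-2\epsilon^2M)$.

In that case, apply Proposition~\ref{prop:sparse} to the set $X$ of sample points where it errs and the set $Y$ of the other sample points. Take for $t$ the power of two in $[3\epsilon M,6\epsilon M)$, and take $j=\lceil\log(1/\epsilon)\rceil$. The exclusive-or of the two circuits is consistent with the dataset.

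We have $j+1\leq3\log(1/\epsilon)$. For large $n$ we also have $j\leq\log M$ and $\frac12\log M\leq\log t\leq2\log M$, and the consistent circuit has size at most $M^2$. Its description-length is therefore at most
\[
A_0\bigl(\epsilon\log(1/\epsilon)M+S\log^3M\bigr),
\]
for an absolute constant $A_0\geq1$. Moreover, $S\log^3M/M=O(1/\log S)$ uniformly in $M\geq S\log^4S$. With $A=2A_0$, the description-length is thus at most $\epsilon'M$ for large $n$.

By Proposition~\ref{prop:occam}, the selected circuit has error larger than $\epsilon'$ with probability at most
\[
\exp(-2\epsilon^2M)+2^{\epsilon'M+1}\exp(-\epsilon'M).
\]
Since $M\geq n$, this is at most $\delta$ for large $n$.
\end{proof}

\end{document}
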